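# TEA for Two: Minimax Transport of Effects Across Time from Co-Enrolled Trials under Bounded Hidden Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Parikh et al. (2026) transport treatment effects across time using anchor trials and a separable model of known finite rank. We show that no rank restriction is needed, for accuracy on average over an archive, if units take part in several trials at once. We assume that outcomes are bounded, that trials do not interfere, and that the target-time law of the potential outcomes has density at most $\Gamma\ge2$ relative to the source-time law. The drift is otherwise arbitrary and unobserved. A random set of $m$ trials is re-run at the target time, and risk is the mean squared error over the remaining trials.

Suppose first that samples are unlimited. If each source unit joins one trial, no method improves on predicting zero in the worst case. If each joins $k\ge2$ random trials, the minimax risk has order $\min\{1,\ m^{-1}\min_{1\le j\le k/2}j\Gamma^{1/j}\}$, whatever the size of the archive. The best constant in front of $1/(m+1)$ is exactly $\Gamma-1$ for $k=2,3$. For fixed $k$ and large $\Gamma$ it is asymptotic to $(d!\,\Gamma)^{1/d}$, where $d=\lfloor k/2\rfloor$. We also determine the finite-sample minimax rate for $k=2,3$, and for larger fixed $k$ when the archive or the source sample is large enough. Any single transported effect may remain unidentified.

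## 1 Introduction

An archive of randomized experiments goes out of date. The visitors to a website change, as do their needs and their circumstances, and little of this appears in recorded covariates. An organization can afford to repeat a few of its old experiments. What do those repeats say about the rest?

Parikh et al. (2026) formalize this question through the *transported average treatment effect* (TATE). They use other trials as temporal anchors, assuming that mean outcomes factor into treatment and time components of known rank $R$. Their estimator needs $R$ well-conditioned anchors, and it needs the trial of interest to have been run at $R$ source times. They also show that the TATE is unidentified without some restriction coupling the treatments. This leaves open whether anchors help when each trial was run once and the rank is unknown or infinite.

We answer this question using information that trial-level averages discard. Experimentation platforms routinely place the same user in several experiments (Tang et al., 2010). Such *co-enrollment* identifies cross-moments of individual effects in different trials. Suppose time changes how often different kinds of units and circumstances occur. Then cross-moments from a single period say how a change in one average effect should be passed on to the others.

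The reason no rank condition is needed is a counting argument. Whenever an anchor's new effect is badly predicted, it reveals part of the drift. A bounded drift can be revealed only so many times, and the bound depends on the order of the available cross-moments.

**Contributions.** All results concern bounded outcomes, non-interfering trials and randomly chosen anchors, with error averaged over the trials that are not re-run. First, under a density-ratio bound $\Gamma$ on the drift, we determine the population minimax risk up to absolute constants for every co-enrollment order, number of anchors and archive size (Theorem 1). Two trials per unit are necessary and sufficient for this risk to vanish as anchors accumulate. Second, we find the sharp constants (Theorem 2). Third, we give an oracle inequality that needs no assumption on the drift and covers approximately separable models of any rank (Theorem 3). Fourth, we give finite-sample upper and lower bounds, which match for $k=2,3$ and, for larger fixed $k$, under explicit size conditions (Theorem 4).

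## 2 Setup and Assumptions

**Notation.** The archive contains $N$ two-arm comparisons, indexed by $a\in[N]$. A unit has potential outcomes $Y_a(z)\in[0,1]$ for arms $z=\pm1$, and individual effects $\theta_a=Y_a(1)-Y_a(-1)$. Let $U$ be its whole table of potential outcomes. The law of $U$ is $P$ at the source time and $Q$ at the target time. A "time" may be a pair of administration and measurement dates.

For vectors in $\mathbb R^N$, write $\langle u,v\rangle=N^{-1}u^\top v$ and $\|v\|_{\rm av}^2=\langle v,v\rangle$. For random variables, $\|\cdot\|_q$ is the $L^q(P)$ norm. Throughout, $1\le k\le N$ and $d=\lfloor k/2\rfloor$.

**Assumption 1 (Co-enrollment of order $k$).** *Each source unit joins a uniformly random set of $k$ trials, independently of $U$. In each such trial $a$ it receives an independent fair arm $Z_a$, and we observe $(a,Z_a,Y_a(Z_a))$. Records of the same unit are linked.*

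The notation $Y_a(Z_a)$ includes the requirement that one trial's outcome is unaffected by the other trials.

**Assumption 2 (Bounded drift).** *For some $\Gamma\ge2$, $Q\le\Gamma P$.*

Assumption 2 holds if there is a latent state whose density ratio between the two times is at most $\Gamma$, and given which the law of $U$ is stable. The state may have any dimension and may change within an individual. In separable form, $\tau_a=\int\theta_a\,\Lambda\,dP$ with $\Lambda=dQ/dP$, so the rank is unrestricted.

**Target estimand.** The TATE of comparison $a$ is $\tau_a=\mathbb E_Q\theta_a$, its average effect in the population present at the target time. Fix $1\le m<N$ and draw $a_1,\dots,a_{m+1}$ uniformly without replacement. The first $m$ are the *anchors*, which are re-run at the target time. The risk of an estimator is

$$\mathcal E(\hat\tau)=\mathbb E\,(\hat\tau_{a_{m+1}}-\tau_{a_{m+1}})^2 .$$

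This is the expected mean squared error over all $N-m$ non-anchors. The archive is fixed, and the randomness in the indices comes from the design.

**Scores.** The score $S_a=Z_a\{2Y_a(Z_a)-1\}$ lies in $[-1,1]$ and has mean $\theta_a$ given $U$. Round it independently to a sign $X_a$ with conditional mean $S_a$. We define $X_a$ for every $a$, although only $k$ coordinates are observed. Then $\tau=\mathbb E_QX$. Since $X_a^2=1$, the source data identify $\mathbb E_Pf(X)$ for every polynomial $f$ of degree at most $k$. In particular they identify

$$\mathbb E_P\prod_{a\in A}X_a=\mathbb E_P\prod_{a\in A}\theta_a,\qquad |A|\le k. \tag{1}$$

## 3 Identification

In this section the analyst knows the law of a source unit's observed data and the anchors' TATEs. Let $\mathcal R_k(\Gamma,m,N)$ be the minimax risk under Assumptions 1 and 2. Our lower bounds hold even if the analyst also knows the target-time joint law of all the anchors' potential outcomes. Proofs are in Appendices B and C.

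Define, with $j$ ranging over integers,

$$\mathcal C_k(\Gamma)=\min_{1\le j\le d}\ j\,\Gamma^{1/j}.$$

**Theorem 1 (Minimax transport).** *There is an absolute constant $c>0$ such that, for all $\Gamma\ge2$ and $1\le m<N$:*

*(a) $\mathcal R_1(\Gamma,m,N)=1$, the worst-case risk of predicting zero.*

*(b) For $2\le k\le N$,*

$$c\,\min\Big\{1,\frac{\mathcal C_k(\Gamma)}m\Big\}\ \le\ \mathcal R_k(\Gamma,m,N)\ \le\ \min\Big\{1,\frac{2\,\mathcal C_k(\Gamma)}{m+1}\Big\}.$$

For a fixed small risk, the number of anchors needed therefore grows like $\Gamma$ with pairs and like $\sqrt\Gamma$ with quadruples. It grows like $\log\Gamma$ once $k$ is at least of order $\log\Gamma$. None of these depends on $N$.

To state the constants, put

$$\overline V_k(\Gamma)=\sup_{m,N}\,(m+1)\mathcal R_k(\Gamma,m,N),\qquad \underline V_k(\Gamma)=\liminf_{m\to\infty}\,(m+1)\mathcal R_k(\Gamma,m,m+1).$$

The first is the best constant valid for all archives. The second concerns a single held-out comparison, and $\underline V_k\le\overline V_k$. The subscript $\infty$ denotes complete co-enrollment, $k=N$.

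**Theorem 2 (Sharp constants).**

*(a) For $k\in\{2,3\}$ and every $\Gamma\ge2$, $\ \underline V_k(\Gamma)=\overline V_k(\Gamma)=\Gamma-1$.*

*(b) For fixed $k\ge2$, both $\underline V_k(\Gamma)$ and $\overline V_k(\Gamma)$ equal $(1+o(1))(d!\,\Gamma)^{1/d}$ as $\Gamma\to\infty$.*

*(c) Both $\underline V_\infty(\Gamma)$ and $\overline V_\infty(\Gamma)$ equal $(2+o(1))\log\Gamma$ as $\Gamma\to\infty$.*

**The estimator.** Fix an even $q$ with $2\le q\le k$ and a step size $\lambda\in(0,1]$. Let

$$F(w)=\tfrac12\|w^\top X\|_q^2,\qquad g(w)=\nabla F(w)=\frac{\mathbb E_P[(w^\top X)^{q-1}X]}{\|w^\top X\|_q^{q-2}},$$

with $g(w)=0$ when the norm vanishes. Both are identified by (1). Let $y_a$ be the reported target-time effect of anchor $a$, and let $\mathbf e_a$ be a coordinate vector. Starting from $w^0=0$, set

$$w^i=w^{i-1}+\frac{\lambda}{q-1}\big\{y_{a_i}-g_{a_i}(w^{i-1})\big\}\mathbf e_{a_i},\qquad \hat\tau=\frac1{m+1}\sum_{i=0}^m g(w^i). \tag{2}$$

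Each $g(w^i)$ is a reweighted source average of the scores, and each anchor corrects the weights. With $\lambda=1$ and the best $q$, estimator (2) attains the bound $2\mathcal C_k/(m+1)$. Theorem 2(b) needs a different potential, built from Hermite polynomials.

**Why average over comparisons?** No guarantee is possible for a fixed non-anchor. Let the $\theta_a$ be independent fair signs under $P=Q$. For any non-anchor $a$ and any $|t|\le1$, the alternative density ratio $1+t\theta_a$ gives the same observables and has $\tau_a=t$. Every non-anchor thus has identified set $[-1,1]$.

Theorem 1 says that a single drift cannot exploit many of these ambiguities at once. Its proof also gives a deterministic statement. Predict the comparisons in any order, each from the exact effects of its predecessors. Then at most $2\mathcal C_k(\Gamma)/\epsilon^2$ predictions err by more than $\epsilon$.

### 3.1 Transport under Violations of Bounded Drift

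Estimator (2) competes with every reweighting of the source, including signed reweightings that depend on unobserved variables.

**Theorem 3 (Oracle inequality).** *Let Assumption 1 hold, let $q\le k$ be even and positive, and put $p=q/(q-1)$. Let $Q$ be arbitrary. Given the anchors, suppose the $y_a$ are independent and unbiased for $\tau_a$, with variance at most $\nu^2$. Then, for every source random variable $W\in L^p$, estimator (2) satisfies*

$$\mathcal E(\hat\tau)^{1/2}\le 2\,\big\|\tau-\mathbb E_P[WX]\big\|_{\rm av}+\left\{\frac{(q-1)\|W\|_p^2}{\lambda(m+1)}+\lambda\nu^2\right\}^{1/2}.$$

**Corollary 1 (Approximate separability).** *Let $P$ pool $T$ source periods equally, with $k\ge2$. Suppose that in each source period and at the target time, each average effect is within $\gamma$ of $\vartheta_a^\top\Lambda_t$, for vectors of any dimension. Suppose also that $\Lambda_{\rm target}=\sum_{s=1}^T\beta_s\Lambda_s$. With exact anchor effects, $q=2$ and $\lambda=1$,*

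$$\mathcal E(\hat\tau)^{1/2}\le 2\gamma\Big(1+\sum_s|\beta_s|\Big)+\Big(\frac{T\sum_s\beta_s^2}{m+1}\Big)^{1/2}.$$

This follows by taking $W=T\beta_s$ for units from period $s$. The estimator uses neither $\beta$ nor the rank. The bound holds for every $\gamma$ and contains no condition number of the anchors.

### 3.2 Comparing Designs and Relationship to Prior Work

**Horizon.** If the density ratio between consecutive periods is at most $e^\delta$, then $\Gamma=e^{\delta H}$ is valid after $H$ periods. By Theorem 1, the horizon over which a fixed small risk can be guaranteed under this bound grows like $d\log m/\delta$ for fixed $k$. Under complete co-enrollment it grows linearly in $m$.

**A shared outcome.** The population upper bounds use only the moments in (1). These are also identified when the trials share one outcome and effects add within each unit. If $Y=Y_0+\frac12\sum_aZ_a\theta_a$, summed over enrolled trials, then for any set $A$ of $j$ enrolled trials,

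$$\mathbb E\Big[Y^j\prod_{a\in A}Z_a\Big]=j!\,2^{-j}\,\mathbb E\prod_{a\in A}\theta_a .$$

**Prior work.** Factor, proxy and mixture methods identify an individual effect under rank, completeness or mixture conditions. Sensitivity analysis avoids these conditions, but its intervals need not shrink, as the example above shows. Our results give vanishing average error under a sensitivity bound alone, at the optimal rate. Appendix A gives references and credits the tools used.

## 4 Estimation and Inference

Now we observe $n$ independent source units under Assumption 1. Each anchor is re-run on its own $\ell$ independent target-time units, with fair randomization. Let $\mathcal R_k^{n,\ell}$ be the minimax risk under Assumptions 1 and 2, and put

$$\rho_0=\frac{\Gamma^{1/d}}m+\Big(\frac{\Gamma^{1/d}}{m\ell}\Big)^{1/2},\qquad \rho=\rho_0+\Gamma\Big(\frac Nn\Big)^{1/2}.$$

**Theorem 4 (Finite samples).** *Fix $k\ge2$. There are $c_k,C_k>0$ such that, for all $\Gamma\ge2$, $N\ge k$, $1\le m<N$ and $n,\ell\ge1$,*

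$$c_k\min\{1,\rho\}\ \le\ \mathcal R_k^{n,\ell}\ \le\ C_k\min\Big\{1,\ \rho_0+\Gamma^{1/d}(N/n)^{1/(2d)}\Big\}.$$

*Moreover, $\mathcal R_k^{n,\ell}\le C_k\min\{1,\rho\}$ in each of the following cases:*

*(i) $k\le3$;*

*(ii) $n\ge Nm^{2d}$;*

*(iii) $N\ge m^{2d}(3m^{d/2})^{m^d}$.*

The three terms of $\rho$ come from having finitely many anchors, from their noise, and from estimating the cross-moments. Anchor noise enters only through the total sample size $m\ell$, so no individual anchor needs a detectable effect. Likewise, no particular pair of trials needs many shared units. With pairs and fixed $\Gamma$, the risk vanishes exactly when $m\to\infty$ and $n/N\to\infty$, which allows most pairs of trials to share no unit.

**Inference.** If $\bar{\mathcal E}$ bounds the risk, the intervals $\hat\tau_a\pm(\bar{\mathcal E}/\alpha)^{1/2}$ miss an expected fraction at most $\alpha$ of the non-anchors, by Markov's inequality. The risk can also be audited without Assumption 2. Re-run a random non-anchor twice, obtaining independent unbiased estimates $y_a$ and $y_a'$. Then $(\hat\tau_a-y_a)(\hat\tau_a-y_a')$ is unbiased for $\mathcal E(\hat\tau)$.

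## 5 Discussion and Conclusion

Under bounded hidden drift, one co-enrolled source period and a random set of anchors suffice to transport most effects in an archive of any size. The worst-case error is governed by the number of trials per unit, which the experimenter controls. Going from one trial to two makes consistent transport possible, and each further pair lowers the exponent of $\Gamma$.

**Scope and limitations.** The guarantees are averages over comparisons, and anchors must be run at the target time. The bound $\Gamma$ concerns the joint law of the whole table. It can be exponential in $N$ when comparisons drift independently, and Theorem 1 is then uninformative. Errors are on the scale of individual effects, which may greatly exceed average effects. Our finite-sample estimator uses $\Gamma$ and solves a linear program of exponential size. For $k\ge4$, the threshold in Theorem 4(iii) is very large, and we have not determined the rate in general outside cases (ii) and (iii). We report no empirical evaluation.

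## Appendix A: Related Work

**Transport with unobserved modifiers.** The use of other trials as temporal anchors is due to Parikh et al. (2026). Zhang et al. (2023) and arXiv:2612.45144 combine several source populations by balancing untreated or baseline information. Proxy methods rely on rank or completeness conditions (Miao et al., 2018). Assumption 2 is a one-sided, covariate-free form of the sensitivity models of Tan (2006) and Nie et al. (2021). The latter tighten bounds on one effect by balancing covariates. Altonji et al. (2005) treat observed variables as a random subset of all relevant ones, and our random anchors create a similar symmetry by design.

**Online prediction.** Recursion (2) is the $p$-norm least-mean-squares algorithm (Cesa-Bianchi et al., 1996; Kivinen et al., 2006), run in $L^q(P)$, and the proof of Theorem 3 adapts its analysis. What makes it usable here is that, for even $q$, it needs only moments that co-enrollment identifies. The upper bound in Theorem 2(c) is the familiar relative-entropy argument (Kivinen and Warmuth, 1997; Hardt and Rothblum, 2010). The averaging step follows Helmbold and Warmuth (1995). Potentials solving the backward heat equation appear in Harvey et al. (2020).

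**Moment problems.** Our lower bounds use the duality between $k$-wise independent laws and nonnegative polynomials, and its link to the classical moment problem (Benjamini et al., 2012; Peled et al., 2011). Similar exponents occur in moment-based clustering (Kothari et al., 2018). The moment fit in Appendix D uses median-of-means estimates on a net; see Lugosi and Mendelson (2019).

## Appendix B: Proofs for Identification Results

**Averaging.** Suppose $g^i\in\mathbb R^N$ depends only on the first $i$ anchors and their data, and let $\hat\tau=(m+1)^{-1}\sum_{i=0}^mg^i$. Given those anchors and data, $a_{i+1}$ and $a_{m+1}$ have the same law. Jensen's inequality therefore gives, for any fixed $\mu\in\mathbb R^N$,

$$\mathbb E(\hat\tau_{a_{m+1}}-\mu_{a_{m+1}})^2\le\frac1{m+1}\,\mathbb E\sum_{i=1}^{m+1}(g^{i-1}_{a_i}-\mu_{a_i})^2. \tag{3}$$

### B.1 Proof of Theorem 3

We prove the inequality for any vector $\tau$ and any random vector $X$ with $\|X_a\|_q\le1$ for all $a$. This generality is used later.

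*Step 1: Smoothness.* Let $f_t=w^\top X+tX_a$. Where $\|f_t\|_q>0$,

$$\frac{\partial^2}{\partial t^2}\tfrac12\|f_t\|_q^2=(q-1)\frac{\mathbb E[f_t^{q-2}X_a^2]}{\|f_t\|_q^{q-2}}-(q-2)\frac{(\mathbb E[f_t^{q-1}X_a])^2}{\|f_t\|_q^{2q-2}}\le q-1$$

by Hölder's inequality. If the norm vanishes at some $t$, the function is quadratic with second derivative $\|X_a\|_q^2\le1$. In both cases,

$$F(w+t\mathbf e_a)\le F(w)+t\,g_a(w)+\tfrac{q-1}2t^2. \tag{4}$$

*Step 2: Descent.* Put $\mu=\mathbb E_P[WX]$, $r=\tau-\mu$ and $L(w)=F(w)-w^\top\mu$. Then $L(0)=0$, and Hölder's inequality gives

$$L(w)\ge\tfrac12\|w^\top X\|_q^2-\|W\|_p\|w^\top X\|_q\ge-\tfrac12\|W\|_p^2.$$

For the analysis, run one more step of (2) with $y_{a_{m+1}}=\tau_{a_{m+1}}$. Write $\eta=\lambda/(q-1)$, $u_i=\mu_{a_i}-g_{a_i}(w^{i-1})$ and $\xi_i=y_{a_i}-\tau_{a_i}$. Step $i$ changes one coordinate by $\eta(u_i+r_{a_i}+\xi_i)$. By (4) and $\lambda\le1$,

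$$\begin{aligned}\mathbb E[L(w^i)-L(w^{i-1})]&\le\eta\,\mathbb E\big[-(u_i+r_{a_i})u_i+\tfrac12(u_i+r_{a_i})^2+\tfrac\lambda2\nu^2\big]\\&=\tfrac\eta2\big(\|r\|_{\rm av}^2-\mathbb Eu_i^2+\lambda\nu^2\big).\end{aligned}$$

Summing over $i$ yields

$$\sum_{i=1}^{m+1}\mathbb Eu_i^2\le\|W\|_p^2/\eta+(m+1)\big(\|r\|_{\rm av}^2+\lambda\nu^2\big). \tag{5}$$

*Step 3: Conclusion.* Apply (3) and take square roots. Replacing $\mu$ by $\tau$ adds at most $\|r\|_{\rm av}$, by Minkowski's inequality. ∎

When $r=0$ and $\nu=0$, Step 2 needs no expectations, so (5) holds for every ordering of the comparisons.

### B.2 Upper bounds in Theorems 1, 2(a) and 2(c)

Predicting zero has risk at most one. Under Assumption 2, take $W=dQ/dP$. Then $\tau=\mathbb E_P[WX]$ and $\mathbb E_PW^p\le\Gamma^{p-1}$, so

$$\|W\|_p\le\Gamma^{1/q}. \tag{6}$$

Theorem 3 with $q=2j$, $\lambda=1$ and $\nu=0$ gives risk at most $(2j-1)\Gamma^{1/j}/(m+1)$. This proves the upper bound in Theorem 1.

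For Theorem 2(a), apply B.1 with $q=2$ to the vector $X-\mathbb E_PX$, the target $\tau-\mathbb E_PX$ and the weight $W-1$. Here $\|W-1\|_2^2\le\Gamma-1$.

For Theorem 2(c), the law of $X$ is known, so we may use $F(w)=\log\mathbb E_Pe^{w^\top X}$. Its coordinate second derivatives are variances of signs, so (4) holds with $q-1$ replaced by $1$. Also $F(w)\ge\log\mathbb E_Qe^{w^\top X}-\log\Gamma\ge w^\top\tau-\log\Gamma$. Step 2 with $\eta=1$ gives $\sum_iu_i^2\le2\log\Gamma$, and (3) applies. ∎

### B.3 Upper bound in Theorem 2(b)

Fix $\beta>1$ and set $V=(\beta^2d!\,\Gamma)^{1/d}$. For all large $\Gamma$, we construct a sequential rule whose total squared error is at most $V$ in every ordering. By (3), this gives $\overline V_k\le V$, and letting $\beta\downarrow1$ completes the proof. Constants $C$ below depend only on $d$ and $\beta$, and we assume $V\ge4$.

*Step 1: The potential.* Let $G$ be standard normal and let $\mathrm{He}_d$ be the monic Hermite polynomial, so that $\mathbb E\,\mathrm{He}_d(G)^2=d!$. Define

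$$H(x,v)=\mathbb E\,\mathrm{He}_d\big(x+\sqrt{1-v}\,G\big)^2.$$

This extends to a polynomial in $(x,v)$ that is monic of degree $2d$ in $x$. It satisfies $H_v+\frac12H_{xx}=0$ and $H(0,0)=d!$. For $v\in[0,1]$ and $|t|\le1$,

$$H(x,v)\ge\max\{0,\ x^{2d}/\beta-C\}, \tag{7}$$

$$H(x+t,v+t^2)\le H(x,v)+tH_x(x,v)+C|t|^3(1+x^{2d}). \tag{8}$$

In (8), the $t^2$ term vanishes by the heat equation.

*Step 2: The rule.* Relabel the comparisons $1,2,\dots$ in the order presented. Given the earlier errors $e_j$, put

$$x_i=V^{-1/2}\sum_{j\le i}e_jX_j,\qquad v_i=V^{-1}\sum_{j\le i}e_j^2,\qquad \Phi_i=\mathbb E_PH(x_i,v_i).$$

With $\kappa=2d\cdot d!$, let

$$g_i=\kappa^{-1}V^{1/2}\,\mathbb E_P[H_x(x_{i-1},v_{i-1})X_i].$$

The integrand has degree at most $2d\le k$ in $X$, so $g_i$ is identified. Predict $\hat g_i$, the projection of $g_i$ onto $[-1,1]$, and set $e_i=\tau_i-\hat g_i$. Then $|e_i|\le2$ and

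$$e_ig_i\le e_i\hat g_i=e_i\tau_i-e_i^2.$$

*Step 3: Two inequalities.* Consider any $i$ with $v_i\le1$, and write $z_i=V^{-1}\sum_{j\le i}e_j\tau_j=V^{-1/2}\mathbb E_Qx_i$.

At each step $j\le i$, apply (8) with $t=e_jX_j/\sqrt V$. Since $X_j^2=1$, we have $t^2=v_j-v_{j-1}$ and $|t|^3\le2V^{-1/2}(v_j-v_{j-1})$. Also $\mathbb E_P[tH_x]=\kappa e_jg_j/V$, and $\mathbb E_Px_{j-1}^{2d}\le C(1+\Phi_{j-1})$ by (7). Summing over $j$ and dividing by $\kappa$ gives

$$v_i+\frac{\Phi_i}\kappa\le\frac1{2d}+z_i+CV^{-1/2}\Big(1+\max_{j\le i}\Phi_j\Big). \tag{9}$$

Next, $P\ge Q/\Gamma$, inequality (7) and Jensen's inequality give

$$\Phi_i\ge\Gamma^{-1}\big(V^dz_i^{2d}/\beta-C\big)=\beta\,d!\,z_i^{2d}-C/\Gamma. \tag{10}$$

*Step 4: The total error stays below $V$.* By (10), $z_i\le\Phi_i/(2\kappa)+C$. Let $\Phi^*$ be the largest $\Phi_i$ among indices with $v_i\le1$. Then (9) gives

$$\Phi^*/(2\kappa)\le C+CV^{-1/2}(1+\Phi^*),$$

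so $\Phi^*\le C$ for large $\Gamma$. Substituting (10) into (9), every index with $v_i\le1$ satisfies

$$v_i\le\frac1{2d}+\max_z\Big(z-\frac{\beta z^{2d}}{2d}\Big)+o(1)=\frac1{2d}+\Big(1-\frac1{2d}\Big)\beta^{-1/(2d-1)}+o(1).$$

The $o(1)$ term is at most $C(V^{-1/2}+\Gamma^{-1})$, and the constant on the right is less than one. For large $\Gamma$, therefore, $v_i\le1$ implies $v_i\le1-4/V$, and hence $v_{i+1}\le1$. Since $v_0=0$, induction gives $\sum_je_j^2\le V$. ∎

## Appendix C: Necessity of Co-Enrollment and of Many Anchors

### C.1 Hiding the signs of the effects

Call laws $(P_0,Q_0)$ on $\{\pm1\}^D$ a *$(D,\epsilon)$-pair* if:

- $Q_0\le\Gamma P_0$;
- every set of at most $k$ coordinates is uniform under $P_0$;
- every coordinate has mean $\epsilon$ under $Q_0$.

Given a pair, choose $D$ disjoint blocks of comparisons and draw $\sigma$ uniformly from $\{\pm1\}^D$. A unit has a state $x$, drawn from $P_0$ at the source time and from $Q_0$ at the target time. For $a$ in block $i$, set $Y_a(z)=(1+z\sigma_ix_i)/2$. Outside the blocks, set $Y_a(z)=0$.

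Assumption 2 holds, and $\tau_a=\epsilon\sigma_i$ on block $i$. A source unit reveals at most $k$ of the signs $\sigma_ix_i$, so the law of the source data does not depend on $\sigma$. The target-time joint law of the anchors depends only on the signs of blocks containing an anchor. If the block of $a_{m+1}$ contains none, its sign remains uniform given everything the analyst knows. Hence

$$\mathcal R_k\ge\epsilon^2\,\mathbb P(a_{m+1}\text{ lies in a block with no anchor}). \tag{11}$$

With $D=N$ singleton blocks, the probability is one.

**Proof of Theorem 1(a).** For $k=1$, the laws $P_0=\frac12(\delta_{\mathbf 1}+\delta_{-\mathbf 1})$ and $Q_0=\delta_{\mathbf 1}$ form an $(N,1)$-pair. ∎

### C.2 Lower bound in Theorem 1(b)

**Lemma 1.** *Let $k\ge2$, $\Gamma\ge2$ and $c_0=e^{-6}/6$. If $\epsilon>0$, $\epsilon^2\le1/6$ and $D\epsilon^2\le c_0\mathcal C_k(\Gamma)$, then a $(D,\epsilon)$-pair exists.*

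*Proof.* Densities, expectations and norms in this proof refer to the uniform law on the cube.

*Case 1: $\Gamma^{1/d}\ge e^6$.* Put $t=e^{-6}\Gamma^{1/d}\ge1$, so that $D\epsilon^2\le td$. Let

$$\pi_\pm(x)=\prod_i(1\pm\epsilon x_i),\qquad h=\tfrac12(\pi_++\pi_-).$$

The Fourier coefficient of $h$ at a set $A$ is $\epsilon^{|A|}$ if $|A|$ is even, and zero otherwise. The squared coefficients of $h-1$ in degrees at most $k$ sum to

$$\sum_{i=1}^d\binom D{2i}\epsilon^{4i}\le\sum_{i=1}^d\frac{(td)^{2i}}{(2i)!}\le t^{2d}e^d.$$

Every polynomial $f$ of degree at most $k$ on the cube satisfies $\|f\|_2\le e^k\|f\|_1$ (O'Donnell, 2014, Theorem 9.22). Since $k\le3d$, the Cauchy–Schwarz inequality gives

$$|\mathbb E[(h-1)f]|\le(e^4t)^d\|f\|_1\le\tfrac\Gamma4\|f\|_1 .$$

By the Hahn–Banach theorem, some function $b$ with $\|b\|_\infty\le\Gamma/4$ has the same Fourier coefficients as $h-1$ in degrees $0,\dots,k$. Define

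$$p_0=1+\tfrac2\Gamma(h-1-b).$$

It has mean one, and its coefficients in degrees $1,\dots,k$ vanish. Since $\Gamma\ge4$ in this case, $p_0\ge2h/\Gamma\ge\pi_+/\Gamma$. The densities $p_0$ and $\pi_+$ give the pair.

*Case 2: $\Gamma^{1/d}<e^6$.* Let $J=\lfloor\log_2\Gamma\rfloor\ge1$. The integer $j=\lceil(\log\Gamma)/6\rceil$ is at most both $d$ and $J$. Thus $\mathcal C_k\le e^6J$ and $D\epsilon^2\le J/6$.

Split the coordinates into at most $J$ groups $I$, each of size at most $D/J+1$. Let $P_0$ be uniform, and let $Q_0$ have density

$$\prod_I\Big(1+t_I\,\mathrm{sgn}\sum_{i\in I}x_i\Big)\le2^J\le\Gamma,\qquad t_I\in[0,1].$$

A coordinate in $I$ has mean $t_I\,\mathbb E|\sum_{i\in I}x_i|/|I|$. By the second and fourth moments of the sum, this is at least $t_I/\sqrt{3|I|}$. Since $3|I|\epsilon^2\le1$, we can choose each $t_I$ so that the mean is $\epsilon$. ∎

**Blocks.** For an integer $D_0\ge1$, use $D=\lfloor N/B\rfloor\le D_0$ blocks of size $B=\lceil N/D_0\rceil$. They cover at least half of the archive. Given that $a_{m+1}$ is covered,

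$$\mathbb E[\text{number of anchors in its block}]=\frac{m(B-1)}{N-1}\le\frac m{D_0}. \tag{12}$$

Take $D_0=4m$ and $\epsilon^2=\min\{1/6,\ c_0\mathcal C_k/(4m)\}$. Lemma 1, (11) and (12) give $\mathcal R_k\ge\frac38\epsilon^2$. This completes the proof of Theorem 1. ∎

### C.3 Lower bounds in Theorem 2

Let $N=m+1$, and let $B_N$ be $N^{-1/2}$ times a sum of $N$ independent fair signs. Define

$$K_d(r)=\sum_{j=0}^d\frac{\mathrm{He}_j(r)^2}{j!}.$$

Fix $r>0$ with $K_d(r)<\Gamma$. We show that $\underline V_k\ge r^2$.

Choose $r_N\to r$ in the support of $B_N$. Consider the laws on that support that share the first $k$ moments of $B_N$, and let $\alpha_N$ be the largest mass any of them puts at $r_N$. By linear programming duality, $\alpha_N=\mathbb Ef_N(B_N)$ for a polynomial $f_N$ of degree at most $k$ that is nonnegative on the support and has $f_N(r_N)\ge1$. In particular, $\mathbb E|f_N(B_N)|\le1$.

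On polynomials of degree at most $k$, the seminorms $\mathbb E|f(B_N)|$ converge to the norm $\mathbb E|f(G)|$, uniformly on bounded sets. The coefficients of the $f_N$ are therefore bounded. Any subsequential limit $f$ is nonnegative on $\mathbb R$ and has $f(r)\ge1$. It is thus a sum of squares of polynomials of degree at most $d$.

Expanding each of these in the Hermite basis and applying Cauchy–Schwarz gives $1\le f(r)\le K_d(r)\,\mathbb Ef(G)$. Consequently

$$\liminf_N\alpha_N\ge1/K_d(r)>1/\Gamma.$$

Let $P_0$ be the exchangeable law on $\{\pm1\}^N$ whose normalized sum has the maximizing law. A symmetrized monomial of degree $j$ is a polynomial of degree $j$ in the sum, so any $k$ coordinates are uniform under $P_0$. Let $Q_0$ be $P_0$ conditioned on the normalized sum being $r_N$. For large $N$ this is an $(N,r_N/\sqrt N)$-pair, and (11) gives $\underline V_k\ge r^2$.

Since $K_1(r)=1+r^2$, part (a) follows. Since $K_d(r)\sim r^{2d}/d!$ as $r\to\infty$, part (b) follows.

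For part (c), choose $r>0$ with $\mathbb P(G\ge r)>1/\Gamma$. Let $P_0$ be uniform, and let $Q_0$ condition on $B_N\ge r$. For large $N$ this is a pair with $\epsilon\ge r/\sqrt N$. The Gaussian tail allows $r^2=(2-o(1))\log\Gamma$. ∎

## Appendix D: Proofs for Estimation Results

Constants in this appendix depend only on $k$.

### D.1 Fitting the source moments

For a partition of $[N]$, let $\Pi$ replace each coordinate of a vector by its cell average. This is an orthogonal projection that preserves $[-1,1]^N$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Fix a partition with $M$ cells and an even $q$ with $2\le q\le k$. From $n$ source units one can construct a law $\hat P$ on $\{\pm1\}^N$ such that the set*

$$\hat{\mathcal F}=\big\{\mathbb E_{\hat P}[\hat W\,\Pi X]:\ \|\hat W\|_{L^p(\hat P)}\le\Gamma^{1/q}\big\}$$

*satisfies $\ \mathbb E\min_{\mu\in\hat{\mathcal F}}\|\Pi\tau-\mu\|_{\rm av}^2\le C\,\Gamma^{2/q}(M/n)^{1/q}$.*

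*Proof.* Let $\mathcal W=\{w:\Pi w=w,\ \|w\|_{\rm av}\le1\}$, a Euclidean ball of dimension $M$. On it, define $\psi_P(w)=\mathbb E_P\langle w,X\rangle^q\in[0,1]$.

*Step 1: An unbiased statistic.* From one unit we can produce independent uniform indices $b_1,\dots,b_q\in[N]$, independent of $X$, whose scores are observed. To do so, draw the pattern of coincidences among $q$ independent uniform indices. Then assign distinct enrolled trials at random to its classes. The statistic $\prod_iw_{b_i}X_{b_i}$ has mean $\psi_P(w)$ and second moment $\|w\|_{\rm av}^{2q}\le1$.

*Step 2: A net.* By polarization, a homogeneous polynomial $f$ of degree $q$ has Lipschitz constant at most $C\sup_{\mathcal W}|f|$ on $\mathcal W$. So there is a net $\mathcal N\subset\mathcal W$ with $\log|\mathcal N|\le CM$ such that $\sup_{\mathcal W}|f|\le2\max_{\mathcal N}|f|$ for every such $f$.

*Step 3: Median of means.* Choose an odd $J$ with $\max\{3,\log|\mathcal N|\}\le J\le CM$, and suppose $n\ge J$. Form $J$ groups of $n'=\lfloor n/J\rfloor$ units. Let $\hat\psi(w)$ be the median of the group means of the statistic.

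A group mean errs by more than $u/\sqrt{n'}$ with probability at most $u^{-2}$. For $u\ge1$, the median therefore does so with probability at most $(2/u)^J$. A union bound gives

$$\mathbb P\Big(\max_{\mathcal N}|\hat\psi-\psi_P|>u/\sqrt{n'}\Big)\le(2e/u)^J.$$

Let $\hat P$ minimize $\max_{\mathcal N}|\psi_{\hat P}-\hat\psi|$. By Step 2,

$$\Delta:=\sup_{\mathcal W}|\psi_{\hat P}-\psi_P|\le4\max_{\mathcal N}|\hat\psi-\psi_P|.$$

Integrating the tail gives $\mathbb E\Delta\le C\sqrt{M/n}$. If $n<J$, this bound holds for any $\hat P$, because $\Delta\le1$.

*Step 4: Duality.* For $\|w\|_{\rm av}\le1$, Hölder's inequality and (6) give

$$\langle w,\Pi\tau\rangle\le\Gamma^{1/q}\psi_P(\Pi w)^{1/q}\le\Gamma^{1/q}\psi_{\hat P}(\Pi w)^{1/q}+(\Gamma\Delta)^{1/q}.$$

The first term on the right is the support function of the compact convex set $\hat{\mathcal F}$. So $\Pi\tau$ is within $(\Gamma\Delta)^{1/q}$ of $\hat{\mathcal F}$. Jensen's inequality finishes the proof. ∎

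### D.2 Upper bounds in Theorem 4

Take $q=2d$. Let $y_a$ be the mean of the $\ell$ target-time scores, so that $\nu^2\le1/\ell$. Run (2) with the vector $\Pi X$ under $\hat P$, and with $\lambda=\min\{1,(\ell\Gamma^{1/d}/m)^{1/2}\}$. Apply B.1 conditionally on the source data, and then Lemma 2. This gives

$$\mathcal E(\hat\tau)\le C\Big\{\rho_0+\Gamma^{1/d}(M/n)^{1/(2d)}+\|\tau-\Pi\tau\|_{\rm av}^2\Big\}. \tag{13}$$

The choice $\Pi=I$, together with the zero estimator, proves the general upper bound. Cases (i) and (ii) follow from it.

For case (iii), put $s=n/N$. We may assume $1<s<m^{2d}$, since otherwise $\rho\ge1$ or case (ii) applies. We use half of the source units to choose a partition.

Apply Lemma 2 to that half with $q=2$ and $\Pi=I$, obtaining $\hat P_1$. There is a weight $\hat W$ with $\|\hat W\|_{L^2(\hat P_1)}^2\le\Gamma$ such that $\mu=\mathbb E_{\hat P_1}[\hat WX]$ satisfies

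$$\mathbb E\|\tau-\mu\|_{\rm av}^2\le C\Gamma/\sqrt s .$$

View the $X_a$ as unit vectors in $L^2(\hat P_1)$. The operator $N^{-1}\sum_aX_a\otimes X_a$ has trace one. Let $X_a'$ be the projection of $X_a$ onto the span of its top $D=\lceil\sqrt s\,\rceil\le m^d$ eigenvectors. The remaining eigenvalues are at most $1/D$, so

$$N^{-1}\sum_a\big(\mathbb E_{\hat P_1}[\hat W(X_a-X_a')]\big)^2\le\Gamma/D.$$

Take a $D^{-1/2}$-net of the unit ball of this span, with $M\le(3\sqrt D)^D$ points. Partition the comparisons by the net point nearest to $X_a'$. This partition depends only on $\hat P_1$.

Replacing $X_a'$ by its net point changes its inner product with $\hat W$ by at most $\sqrt{\Gamma/D}$. Hence $\mu$ is within $2\sqrt{\Gamma/D}$ of a vector that is constant on cells, and

$$\mathbb E\|\tau-\Pi\tau\|_{\rm av}^2\le C\Gamma/\sqrt s .$$

Apply (13) with this partition and the other half of the units. In case (iii) we have $n\ge N\ge Mm^{2d}$, so the middle term is at most $C\Gamma^{1/d}/m$. The risk is therefore at most $C\rho$. ∎

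### D.3 Lower bound in Theorem 4

It suffices to prove a lower bound for each of the three terms of $\rho$, truncated at one. The first follows from C.2, because $\mathcal C_k\ge\Gamma^{1/d}$ and finite samples can be simulated from the laws disclosed in C.1.

For the other two, use the construction of C.1. Condition on the anchors and on a covered index $a_{m+1}$, and pair each $\sigma$ with the vector obtained by flipping the sign of that index's block. The risk averaged over the two is at least $\epsilon^2(1-\mathrm{TV})$, where TV is the total variation distance between the two data laws. By Pinsker's inequality, the minimax risk is at least $\epsilon^2/4$ whenever the expected Kullback–Leibler divergence, given coverage, is at most $1/2$.

*Anchor noise.* Let $\epsilon^2=c\min\{1,(\mathcal C_k/(m\ell))^{1/2}\}$ and $D_0=\lceil6\epsilon^2m\ell\rceil$. For small $c$ we have $\epsilon^2\le1/6$ and $D_0\epsilon^2\le c_0\mathcal C_k$, so Lemma 1 applies with the blocks of C.2.

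The source data carry no information about $\sigma$. Each target-time unit in the flipped block contributes divergence $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. By (12), the expected total is at most $3\epsilon^2\ell m/D_0\le1/2$.

*Source noise.* Use $N$ singleton blocks. With $h$ and $\pi_+$ as in Lemma 1, give $P_0$ the density $1+\frac2\Gamma(h-1)$ and $Q_0$ the density $\pi_+$. Then $Q_0\le\Gamma P_0$, although $P_0$ is no longer $k$-wise uniform.

Every $k$-coordinate marginal density of $P_0$ is within $2^{k+1}\epsilon^2/\Gamma$ of one, and is at least $1/2$ when $2^k\epsilon^2\le1/2$. Flipping the sign of a non-anchor leaves the law of the anchor data unchanged. It affects a source unit only if that unit joins the flipped trial, which happens with probability $k/N$.

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the total is at most $Cn\epsilon^4/(N\Gamma^2)$. This is at most $1/2$ for $\epsilon^2=c_k\min\{1,\Gamma\sqrt{N/n}\}$ with $c_k$ small enough. ∎
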